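\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\ct}{c^{\intercal}}
\newcommand{\xm}{x_{\min}}
\newcommand{\nm}[1]{\|#1\|_1}

\title{On Augmentation Bounds for Integer-Linear and Linear Programming:\\
A Short Proof and a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Loera, Hemmecke and Lee proved that discrete steepest descent solves an
integer-linear program in no more steps than its matrix has Graver basis
elements, and they also bounded the number of steps taken by Dantzig's rule. We
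give a simpler proof of their theorem, with slightly better constants. For
steepest descent, the analysis of whole sequences of augmentations is replaced
by one fact about a single step: it cannot unblock a direction at least as steep
as itself. For Dantzig's rule, we dispense with Seb\H{o}'s integer
Carath\'eodory theorem. The steepest-descent argument applies unchanged to linear
programs, and it shows that one pass through a sorted list of directions reaches
an optimum.

\medskip\noindent\emph{Key words:} augmentation, steepest descent, Graver basis,
circuit, integer program, linear program.
\end{abstract}

\section{Introduction.}

This note is about the problem
\begin{equation}\label{problem}
  \min\{\,\ct x \;:\; Ax=b,\ 0\le x\le u,\ x\in X\,\},
\end{equation}
with $A\in\Z^{d\times n}$, $b\in\Z^d$ and $c\in\Z^n$. It is an integer-linear
program (ILP) when $X=\Z^n$ and a linear program (LP) when $X=\R^n$. An
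augmentation algorithm starts from a feasible point, picks an improving
direction from a fixed finite set, follows it as far as feasibility permits, and
repeats. The question is how often it has to repeat.

For maximum flows, Edmonds and Karp \cite{EK} and Dinic \cite{Dinic} showed that
shortest augmenting paths give a count independent of the capacities. Bland
found the analogue for LPs (see \cite{BJ}). De Loera, Hemmecke and Lee
\cite{DHL} reached ILPs, and deduced that $N$-fold integer programming with fixed
blocks is strongly polynomial. Since then, Borgwardt and Viss \cite{BV} have
carried the steepest-descent lemmas of \cite{DHL} over to polyhedra in general
form. Bounds for LPs in terms of other parameters were given by De Loera, Kafer
and Sanit\`a \cite{DKS} and, using LP duality, by Ekbatani, Natura and V\'egh
\cite{ENV}. Deza and Pokutta \cite{DP} have recent bounds for the $0/1$ case, and
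Kouteck\'y, Levin and Onn \cite{KLO} obtained a much faster $N$-fold algorithm by
other means. For the main theorem of \cite{DHL}, the ILP case, the simplest
earlier proof that we know is the original one.

We recall the two sets of directions. Vectors $v,w$ are \emph{sign-compatible} if
$v^{(j)}w^{(j)}\ge0$ for all $j$. We write $w\sqsubseteq v$ if, in addition,
$|w^{(j)}|\le|v^{(j)}|$ for all $j$. The \emph{Graver basis} $\cG(A)$ is the set
of $\sqsubseteq$-minimal nonzero integer vectors in $\ker A$. The set $\cC(A)$ of
\emph{circuits} consists of the nonzero vectors of minimal support in $\ker A$,
scaled to have coprime integer entries. Both sets are finite and closed under
negation. Put $\cT=\cG(A)$ for an ILP and $\cT=\cC(A)$ for an LP. Every
$v\in X\cap\ker A$ has a decomposition
\begin{equation}\label{decomp}
  v=\sum_i\alpha_i g_i,\qquad g_i\in\cT,\quad \alpha_i>0,\quad
  \alpha_ig_i\in X,\quad \alpha_i g_i\sqsubseteq v .
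\end{equation}
For circuits this is classical \cite{Rock}. For the Graver basis \cite{Graver} it
is immediate: subtract from $v$ a minimal element $g\sqsubseteq v$, and repeat.
We need no bound on the number of terms.

\subsection{Our Contributions}

Call $g\in\cT$ \emph{available} at a feasible point $x$ if $x+\alpha g$ is
feasible for some $\alpha>0$. (Step lengths $\alpha$ are integers in the ILP
case.) A step is \emph{maximal} if it uses the largest such $\alpha$. The
\emph{steepness} of a vector $v\ne0$ is $\sigma(v)=-\ct v/\nm v$. The following
rules from \cite{DHL} apply at any non-optimal feasible point, with ties broken
arbitrarily.

\begin{definition}[Discrete Dantzig Descent]
Take a maximal step along an available $z\in\cT$ with the largest value of
$-\ct z$.
\end{definition}

\begin{definition}[Discrete Steepest Descent]
Take a maximal step along an available $z\in\cT$ with the largest value of
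$\sigma(z)$.
\end{definition}

Throughout, $x_0$ is a non-optimal feasible point, $\xm$ is an optimal one,
$H=\ct(x_0-\xm)$, and $\gamma$ is the largest entry of any feasible point. We
write $\log$ for the logarithm to base two. Here is the main theorem of
\cite{DHL}, slightly sharpened.

\begin{theorem}[ILP case]\label{ilp}
Let $X=\Z^n$.
\begin{enumerate}
\item[(a)] Discrete Dantzig descent leads from $x_0$ to an optimum in at most
$1+n\gamma\ln H$ augmentations.
\item[(b)] A discrete steepest-descent direction at $x$ is steepest among all
nonzero $v\in X$ with $x+v$ feasible. Once used, it is never available again.
Discrete steepest descent reaches an optimum in at most $|\cG(A)|/2$
augmentations.
\end{enumerate}
\end{theorem}

The bounds in \cite{DHL} are $(4n-4)\gamma\log H$ and $|\cG(A)|$. For $n\ge2$ and
$H\ge2$ we have
\[
  1+n\gamma\ln H\le(n+1)\gamma\log H\le(4n-4)\gamma\log H .
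\]
If $n=1$ or $H=1$, exactly one augmentation is made. The expression
$(4n-4)\gamma\log H$ is then zero, so these trivial cases have to be excluded
from the original statement.

Both the original proof of (b) and ours begin with its first assertion
(Lemma~\ref{global} below). The original then has three more stages. It shows
that steepness is monotone. It sums an arbitrarily long run of equally steep
augmentations, to show that they share a sign pattern. Finally, it extracts from
the run two steps in the same direction and merges them. We do not sum or
rearrange runs, and monotonicity is a by-product. We only compare the directions
available before and after one step (Lemma~\ref{local}). The original proof of
(a) invokes Seb\H{o}'s theorem \cite{Sebo} that $2n-2$ terms suffice in
\eqref{decomp}. Here (a) follows from the same inequality as (b), evaluated at a
different point.

The ingredients have precedents. The triangle-inequality estimate in
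Lemma~\ref{local} is the one that gives monotonicity in \cite{DHL}. Our point is
to use its equality case for every available direction, whether or not the
algorithm takes it. The resulting statement generalizes the familiar fact that
augmenting along a shortest path creates no new augmenting path that is as short
\cite{Dinic,EK,HK}. Oki and Shioura \cite{OS} use a related persistence property
for M-convex functions. Bounding the optimality gap by steepness times distance
is standard for ratio rules \cite{SW,LPPP,DKS}, and it is done for steepest
descent in a commented-out passage of the source file of \cite{DHL}. We apply
that estimate to Dantzig's rule.

The companion theorem for LPs needs a caveat. As is noted in \cite{DHL},
following \cite{Hem}, Dantzig descent over the reals can zig-zag forever. The
proof there therefore returns to a vertex before each Dantzig augmentation, and
it takes the chosen circuit to be an edge direction. We make both conventions
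explicit.

\begin{theorem}[LP case]\label{lp}
Let $X=\R^n$, and let $\delta$ be the least common multiple of the nonzero
subdeterminants of $A$.
\begin{enumerate}
\item[(a)] Let $u\in\Z^n$, $n\ge2$ and $\delta H\ge2$. Suppose that we return to
a vertex before each Dantzig augmentation. If Dantzig's rule chooses among the
edge directions at that vertex, then an optimum is reached within
$2n^2\delta\gamma\log(\delta H)$ steps in all. If it chooses among all available
circuits, then $2n^2\delta^2\gamma\log(\delta H)$ steps suffice.
\item[(b)] Theorem~\ref{ilp}(b) holds with $\cC(A)$ in place of $\cG(A)$.
\end{enumerate}
\end{theorem}

The first bound in (a) is that of \cite{DHL}. We do not obtain it for
unrestricted circuits, where we lose a factor of $\delta$. Without the returns to
a vertex there is no bound at all (Example~\ref{zigzag}).

Next we list some consequences. The first says that steepest descent does not
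have to search for its next direction.

\begin{corollary}[A single pass]\label{pass}
List the $g\in\cT$ with $\ct g<0$ as $g_1,\dots,g_m$, in any order of
non-increasing steepness. Start at any feasible point and, for $i=1,\dots,m$,
take a maximal step along $g_i$ if it is available. The final point is optimal.
\end{corollary}

The list depends only on $A$ and $c$, much like a Monge sequence for a
transportation problem \cite{Hoffman}. We also recover two results derived in
\cite{DHL}.

\begin{corollary}[Bland's Theorem]\label{bland}
For an LP, discrete steepest descent makes at most $n$ augmentations for each
positive value that $\sigma$ takes on $\cC(A)$.
\end{corollary}

The $N$-fold matrix $[A,B]^{(N)}$ has $N$ copies of $B$ side by side, above a
block-diagonal arrangement of $N$ copies of $A$.

\begin{corollary}\label{nfold}
Fix $A$ and $B$. LPs and ILPs with integer data and matrix $[A,B]^{(N)}$ are
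solvable in strongly polynomial time, where for ILPs rounding down counts as an
arithmetic operation.
\end{corollary}

\section{Proofs}

Both parts of Theorem~\ref{ilp} come from the following inequality, which holds
for ILPs and LPs alike.

\begin{lemma}\label{global}
Let $x$ be feasible and not optimal, and let $\lambda$ be the largest steepness
of a direction available at $x$. Then $\lambda>0$, and
\begin{equation}\label{key}
  \ct(x-y)\le\lambda\nm{y-x}\qquad\text{for every feasible }y .
\end{equation}
\end{lemma}

\begin{proof}
Decompose $y-x$ as in \eqref{decomp}. Each $x+\alpha_ig_i$ lies coordinatewise
between $x$ and $y$, so each $g_i$ is available at $x$. The terms are
sign-compatible, and hence
\[
  \ct(x-y)=\sum_i\sigma(g_i)\nm{\alpha_ig_i}
  \le\lambda\sum_i\nm{\alpha_ig_i}=\lambda\nm{y-x}.
\]
The choice $y=\xm$ shows that available directions exist and that $\lambda>0$.
\end{proof}

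In particular, neither rule can stop before it reaches an optimum.

\subsection{Proof of Theorem \ref{ilp}}

\subsubsection{Proof of part (a): Discrete Dantzig descent.}\label{dantzig}

Let $x_k$ be a non-optimal iterate, with gap $h_k=\ct(x_k-\xm)$. Let $z$ be the
Dantzig direction at $x_k$, and let $g$ be a steepest available direction. The
step length and $\nm g$ are positive integers, so
\[
  h_k-h_{k+1}\;\ge\;-\ct z\;\ge\;-\ct g\;\ge\;\sigma(g)\;\ge\;\frac{h_k}{n\gamma}.
\]
The last inequality is \eqref{key} with $y=\xm$, as both points lie in
$[0,\gamma]^n$. Thus every non-optimal iterate satisfies
$1\le h_k\le He^{-k/(n\gamma)}$, that is, $0\le k\le n\gamma\ln H$. \qed

\subsubsection{Proof of part (b): Discrete steepest descent.}\label{steepest}

The first assertion is \eqref{key}. For the others, we show that a step cannot
unblock a direction at least as steep as itself.

\begin{lemma}\label{local}
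Let a discrete steepest-descent augmentation lead from $x$ to $x+s$. If $g$ is
available at $x+s$ and $\sigma(g)\ge\sigma(s)$, then $g$ is sign-compatible with
$s$ and is available at $x$.
\end{lemma}

\begin{proof}
Let $\lambda=\sigma(s)>0$, and let $t$ be a positive multiple of $g$ with $x+s+t$
feasible. By \eqref{key},
\[
  \lambda\bigl(\nm s+\nm t\bigr)\le-\ct(s+t)\le\lambda\nm{s+t}.
\]
So there is no cancellation in $s+t$, which means that $s$ and $t$ are
sign-compatible. Then $x+t$ lies coordinatewise between $x$ and $x+s+t$, and is
feasible.
\end{proof}

Suppose now that some augmentation uses the direction $z$, and put
\[
  S=\{z\}\cup\{\,g\in\cT:\sigma(g)>\sigma(z)\,\}.
\]
Just after this augmentation, no member of $S$ is available. For $z$ this holds
because the step was maximal. Any other member would, by Lemma~\ref{local}, have
been available before the step, contrary to the choice of $z$.

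This situation persists. If no member of $S$ is available, the next augmentation
uses a direction outside $S$. Every member of $S$ is at least as steep as that
direction, so by Lemma~\ref{local} none becomes available.

Hence $z$ is never available again. At most one direction in each pair $\pm g$ is
improving, so there are at most $|\cT|/2$ augmentations. This completes the proof
of Theorem~\ref{ilp}. \qed

\subsection{Proof of Theorem \ref{lp}}

\subsubsection{Proof of part (a): Discrete Dantzig descent.}

By Cramer's rule, the vertices of the feasible polytope lie in $\delta^{-1}\Z^n$,
and the entries of circuits have absolute value at most $\delta$. Edge directions
are multiples of circuits, and we scale them to be circuits.

The return to a vertex is the usual one. At a point that is not a vertex, some
circuit is supported on the coordinates lying strictly between their bounds. Give
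it a sign that does not raise the cost. A maximal step along it then puts one
more coordinate at a bound. So the first vertex is reached within $n$ steps. Each
later \emph{round}, consisting of a Dantzig augmentation and a return, also has
at most $n$ steps, since the augmentation itself ends with a coordinate at a
bound.

Let a round start at a vertex $x$ with gap $h>0$, and write
$\xm-x=\sum_i\mu_ie_i$ with $\mu_i\ge0$ and edge directions $e_i$ at $x$.
Restricted to the coordinates in which $x$ is at a bound, the $e_i$ are nonzero,
integral and sign-compatible. Hence $\sum_i\mu_i\le\nm{\xm-x}\le n\gamma$. Under
either version of the rule, the chosen direction $z$ therefore satisfies
$-\ct z\ge\max_i(-\ct e_i)\ge h/(n\gamma)$.

The step length $\alpha$ is a positive multiple of $1/\delta$ divided by some
$|z^{(j)}|$, so $\alpha\ge1/\delta^2$. If $z$ is an edge direction, then
$x+\alpha z$ is a vertex and $\delta\alpha z\in\Z^n$. As the entries of $z$ are
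coprime, in that case $\alpha\ge1/\delta$. Let $D=\delta$ for the first version
of the rule and $D=\delta^2$ for the second. Each round multiplies the gap by at
most $1-1/(nD\gamma)$, and a non-optimal vertex has gap at least $1/\delta$. As
in Section~\ref{dantzig}, there are at most $1+nD\gamma\ln(\delta H)$ rounds. The
total number of steps is at most
\[
  2n+n^2D\gamma\ln(\delta H)\le2n^2D\gamma\log(\delta H).
\]
Here we used $n\ge2$, $\delta H\ge2$ and $\delta\gamma\ge1$; the last holds
because some vertex is nonzero. \qed

\begin{example}\label{zigzag}
Let
\[
  A=\begin{pmatrix}1&3&1&0\\3&1&0&1\end{pmatrix},\qquad
  b=(3,3),\qquad u=(3,3,3,3),\qquad c=(1,1,0,0).
\]
The improving circuits are $(-1,0,1,3)$ and $(0,-1,3,1)$, of cost $-1$, and
$(-3,1,0,8)$ and $(1,-3,8,0)$, of cost $-2$. At $(t,0,3-t,3-3t)$ with $0<t\le1$,
Dantzig's rule must choose $(-3,1,0,8)$, and it moves to $(0,t/3,3-t,3-t/3)$. By
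symmetry, the next step leads to a point of the first form with $t/9$ in place of
$t$. The optimum $(0,0,3,3)$ is never reached. For $t=1$ the starting point is a
vertex, and the chosen circuit is not an edge direction. So each of the two
conventions is a real restriction.
\end{example}

\subsubsection{Proof of part (b): Discrete steepest descent.}

Section~\ref{steepest} makes no use of integrality and applies verbatim with
$\cT=\cC(A)$. \qed

\subsection{Proofs of Corollaries \ref{pass}, \ref{bland} and \ref{nfold}}

\begin{proof}[Proof of Corollary \ref{pass}]
We show by induction that none of $g_1,\dots,g_i$ is available after stage $i$.
If $g_i$ is unavailable when its turn comes, there is nothing to prove. Otherwise
it is a steepest available direction. The maximal step blocks it, and
$g_1,\dots,g_{i-1}$ stay blocked by Lemma~\ref{local}. At the end no improving
direction is available, so the point is optimal by Lemma~\ref{global}.
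\end{proof}

\begin{proof}[Proof of Corollary \ref{bland}]
By Section~\ref{steepest}, steepness never increases, so the augmentations of a
given steepness $\lambda$ are consecutive. Take one of them. It stops when some
coordinate $j$ that it changes reaches a bound. By Lemma~\ref{local}, a circuit
of steepness $\lambda$ that is used later is already available at this point, and
is sign-compatible with the step just made. It can move coordinate $j$ neither
beyond the bound nor away from it, so its $j$th entry is zero. Thus different
augmentations of steepness $\lambda$ are stopped by different coordinates.
\end{proof}

\begin{proof}[Proof of Corollary \ref{nfold}]
For fixed $A$ and $B$, the Graver basis of $[A,B]^{(N)}$ can be listed in time
polynomial in $N$ \cite{DHOW}. Its elements of minimal support are the circuits.
Given a feasible point, Corollary~\ref{pass} finds an optimum with a number of
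arithmetic operations polynomial in $N$. The iterates have polynomial encoding
length: they lie between $0$ and $u$, and each LP step multiplies a common
denominator by the absolute value of one entry of a circuit.

A feasible point is found as in \cite{DHL}. Apply the same method to the fixed
blocks $(A\ \ I\ \ {-I}\ \ O\ \ O)$ and $(B\ \ O\ \ O\ \ I\ \ {-I})$, giving the
new variables the upper bound $\|b\|_\infty$ and minimizing their sum. To start,
set the original variables to zero, and let the new ones carry the positive and
negative parts of $b$. The minimum is zero exactly when the original problem is
feasible, and in that case a minimizer supplies a feasible point.
\end{proof}

\section{Concluding remarks}

The steepest-descent argument works for real $b$, $c$ and $u$, and also for
infinite upper bounds, provided that an optimum exists. Its bound $|\cT|/2$ is
attained when $A=0$, $x_0=0$ and $u=-c=(1,\dots,1)$.

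The paper \cite{DHL} treats a third rule, deepest descent, which takes the step
of greatest total improvement. The ILP bound $(4n-4)\log H$ recorded there goes
back to \cite{HOW}, and it does not need Seb\H{o}'s theorem either. It is enough
to round a real decomposition, a device familiar from \cite{CFS,Onn}. Let $x$
have gap $h>0$. By \eqref{decomp} and the ordinary Carath\'eodory theorem for
cones, $v=\xm-x$ is a sum of at most $n$ terms $\mu_ig_i$, with real $\mu_i>0$
and Graver elements $g_i\sqsubseteq v$. One of these terms lowers the cost by at
least $h/n$. Its coefficient rounds to
$\alpha=\max\{1,\lfloor\mu_i\rfloor\}\ge\mu_i/2$, and $\alpha g_i\sqsubseteq v$,
so the deepest step gains at least $h/(2n)$. This gives at most $1+2n\ln H$
augmentations, which is at most $(4n-4)\log H$ for $n,H\ge2$.

We leave open whether the factor $\delta^2$ in the second bound of
Theorem~\ref{lp}(a) can be lowered to $\delta$.

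\end{document}
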